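# A Short Proof of the Oracle Property of the Kernel LASSO

Claude

*Autonomous unpublished manuscript*

The kernel LASSO (KLASSO) of Wang and Xia (2009) selects predictors in a varying coefficient model while estimating the coefficient curves. We prove its sparsity and its uniform oracle property from two second moment bounds and an induction along the ridge iteration that defines it. The setting is an iid sample of fixed dimension, with finite fourth moments, bounded conditional error variance, Lipschitz coefficients, a regular design, a bounded kernel that stays away from zero on some interval, and a bandwidth of order $n^{-1/5}$. The penalties must be of smaller order than $n^{11/10}$ for relevant predictors and of larger order for the others. The original statement places this threshold at $n^{-11/10}$. We show that it is false in that form, and that our rate for the irrelevant predictors cannot be weakened. For nondegenerate noise, consistency of BIC tuning follows from the same bounds.

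KEY WORDS: Bayesian information criterion; Boundary bias; Group LASSO; Kernel smoothing; Local quadratic approximation; Oracle property; Varying coefficient model.

## 1. INTRODUCTION

Varying coefficient models let the effect of each predictor change with an index variable (Hastie and Tibshirani 1993). Discarding a predictor then means setting a whole curve to zero. Wang and Xia (2009), henceforth WX, did this by combining local constant smoothing with the group penalty of Yuan and Lin (2006) and the adaptive weights of Zou (2006). Their main result says that the estimator removes the irrelevant curves and estimates the others as if the true model were known, uniformly over the index.

Several authors have developed the method. Hu and Xia (2012) identified constant coefficients, and Han, Peng, Yang, and Zhu (2021) admitted categorical covariates. Li, Ke, and Zhang (2015) and Lee and Mammen (2016) studied penalized kernel estimators in high dimensions. These works concern modified estimators or models. For the original theorem, we know of no proof that avoids the main steps taken by WX:

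- a rate of convergence, obtained by the ball argument of Fan and Li (2001) and Taylor expansion of double kernel sums;
- the uniform convergence theorem of Mack and Silverman (1982);
- a separate argument for sparsity at the design points;
- the convergence theory of Hunter and Li (2005), with a block matrix inversion, to pass to all index values.

We give a proof that needs none of them. It rests on three observations. First, the local Gram matrices need only be bounded above and below, which follows from Markov's inequality on a histogram. Second, the estimator is best compared with a kernel average of the true coefficient. That average has the correct zero components, and the bias around it is a product of two terms of order $h$, even at the boundary. Third, each ridge step shrinks the irrelevant curves by a factor of at least two. Sparsity, the oracle property, and convergence of the algorithm then follow from the equations of one ridge step.

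These devices have precedents. Comparing a kernel with indicator functions is standard (Györfi, Kohler, Krzyżak, and Walk 2002), and bias in the form of a product of two errors is familiar from Robinson (1988). Closest to the third observation is the analysis of the broken adaptive ridge by Dai, Chen, Sun, Liu, and Li (2018). They derive an oracle property in the linear model by showing that a different reweighted ridge iteration contracts the null coefficients. For geometric convergence of reweighted least squares, see also Daubechies, DeVore, Fornasier, and Güntürk (2010). Our contribution is to combine these ideas into a complete elementary proof for KLASSO.

The statement of WX needs a correction to the sign of an exponent, and their proof uses regularity of the kernel that their list of conditions omits. Section 3 makes both points precise, after Section 2 has recalled the estimator. Section 4 shows that the corrected rate is necessary, and Section 5 concludes. The proofs are in the Appendixes; Theorems 1 and 2 require only Appendix A and Section B.1.

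## 2. THE METHODOLOGY

### 2.1 Model and Notations

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times[0,1]$, where $d$ is fixed and
$$
Y=X^\top\beta_0(Z)+e,\qquad E(e\mid X,Z)=0. \tag{1}
$$
We order the predictors so that $E\beta_{0j}^2(Z)>0$ exactly when $j\le d_0$. The subscripts $a$ and $b$ denote the blocks $j\le d_0$ and $j>d_0$ of a vector or matrix.

Write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and $\preceq$ for the positive semidefinite order. For a curve $g$ on $[0,1]$, put
$$
\|g\|_n^2=n^{-1}\sum_{t=1}^n|g(Z_t)|^2,\qquad \|g\|_\infty=\sup_{z\in[0,1]}|g(z)|.
$$
With $K_h(u)=K(u/h)/h$, define $\hat f(z)=n^{-1}\sum_iK_h(Z_i-z)$ and
$$
M(z)=\frac1n\sum_{i=1}^nK_h(Z_i-z)X_iX_i^\top,\qquad N(z)=\frac1n\sum_{i=1}^nK_h(Z_i-z)X_iY_i .
$$
The unpenalized estimator is $\tilde\beta=M^{-1}N$, and the oracle estimator is $\hat\beta_{ora}=M_{aa}^{-1}N_a$.

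### 2.2 The KLASSO Criterion

Let
$$
\mathrm{RSS}(\beta)=n^{-2}\sum_{t=1}^n\sum_{i=1}^n\{Y_i-X_i^\top\beta(Z_t)\}^2K_h(Z_i-Z_t).
$$
For penalties $\lambda_j\ge0$, the criterion of WX is
$$
Q_\lambda(\beta)=n^2\Big\{\mathrm{RSS}(\beta)+\sum_{j=1}^d\mu_j\|\beta_j\|_n\Big\},\qquad \mu_j=n^{-3/2}\lambda_j. \tag{2}
$$
It depends on $\beta$ only through $\beta(Z_1),\dots,\beta(Z_n)$.

### 2.3 Local Quadratic Approximation

The KLASSO curve $\hat\beta_\lambda$ is defined on all of $[0,1]$ as the limit of the iteration (7) of WX. In our notation, $\beta^{(0)}=\tilde\beta$ and
$$
\beta^{(m+1)}(z)=\{M(z)+D^{(m)}\}^{-1}N(z),\qquad D^{(m)}=\operatorname{diag}\big(\mu_j/\|\beta_j^{(m)}\|_n\big). \tag{3}
$$
The $j$th weight is zero if $\mu_j=0$. If $\mu_j>0$ and $\|\beta_j^{(m)}\|_n=0$, the weight is infinite and predictor $j$ is *deleted*: its curve is zero from then on, and (3) is applied to the remaining predictors. We do not assume that the limit exists.

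## 3. THEORETICAL PROPERTIES

### 3.1 Technical Conditions

We work under the following hypotheses.

(H1) $E|X|^4+EY^4<\infty$, and $\sigma^2(z)=E(e^2\mid Z=z)$ is bounded.

(H2) $Z$ has a density $f$ that is bounded away from zero and infinity on $[0,1]$.

(H3) $\Omega(z)=E(XX^\top\mid Z=z)$ is nonsingular on $[0,1]$, and both $\Omega$ and $\beta_0$ are Lipschitz.

(H4) $K$ is a bounded symmetric density with compact support, and is bounded away from zero on some interval.

(H5) $h\asymp n^{-1/5}$.

Let $a_n=\max_{j\le d_0}\lambda_j$ and $b_n=\min_{j>d_0}\lambda_j$, with the values $0$ and $\infty$ for empty blocks. The penalties may depend on the data. We require that, in probability,
$$
n^{-11/10}a_n\to0\qquad\text{and}\qquad n^{-11/10}b_n\to\infty. \tag{4}
$$

*Remark 1.* Conditions (C1)–(C6) of WX imply (H1)–(H3). Their (C5) asks only for a symmetric density with compact support. Their proof, through their Lemma A.3, also needs $K$ to be bounded and Lipschitz, and this implies (H4). Some addition to (C5) is unavoidable. If $K$ is uniform on a symmetric compact nowhere dense set of positive measure, then finitely many translates of the support of $K_h$ cannot cover $[0,1]$. Hence $M(z)=0$ for some $z$, and the oracle estimator is undefined there.

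*Remark 2.* WX print (4) with $n^{11/10}$ in place of $n^{-11/10}$. This appears to be a slip of sign, since their displays (A.3) and (A.7) call for (4). Our condition on $a_n$ is weaker than the printed one. Our condition on $b_n$ is stronger, and Proposition 1 shows that it is necessary.

### 3.2 Basic Theoretical Properties

**Theorem 1—Estimation Sparsity.** *Under (H1)–(H5) and (4), the following holds with probability tending to one. The iteration (3) converges uniformly on $[0,1]$, and its limit satisfies*
$$
\sup_{z\in[0,1]}|\hat\beta_{\lambda,b}(z)|=0,\qquad \|\hat\beta_{\lambda,j}\|_n>0\quad(j\le d_0).
$$

**Theorem 2—Oracle Property.** *Under (H1)–(H5) and (4), there is a constant $C$ such that, with probability tending to one,*
$$
\sup_{z\in[0,1]}|\hat\beta_{\lambda,a}(z)-\hat\beta_{ora}(z)|\le Cn^{-3/2}a_n .
$$
*In particular, the left side is $o_p(n^{-2/5})$.*

*Remark 3.* The proof also shows that, with probability tending to one, the limit of (3) is the unique minimizer of $Q_{2\lambda}$ at the design points. Condition (4) is unchanged when $\lambda$ is halved. Both theorems therefore apply to the exact minimizer of $Q_\lambda$, extended to $[0,1]$ by running (3) with $\lambda/2$.

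### 3.3 Tuning Parameter Selection

WX use the adaptive penalties $\lambda_j=\lambda_0/\|\tilde\beta_j\|_n$; a predictor with $\|\tilde\beta_j\|_n=0$ is deleted at the outset. Let $\mathcal S_\lambda=\{j:\|\hat\beta_{\lambda,j}\|_n>0\}$ and $\mathcal S_T=\{1,\dots,d_0\}$. They choose $\lambda_0$ by minimizing
$$
\mathrm{BIC}_\lambda=\log\mathrm{RSS}(\hat\beta_\lambda)+\tau_n\,\#\mathcal S_\lambda,\qquad \tau_n=\frac{\log(nh)}{nh}.
$$
Here $\hat\beta_\lambda$ may be the limit of (3), for those $\lambda$ at which it exists, or the minimizer of $Q_\lambda$.

**Theorem 3—Selection Consistency.** *Assume (H1)–(H5) and $Ee^2>0$. Let $\hat\lambda$ minimize $\mathrm{BIC}_\lambda$ as $\lambda_0$ ranges over $[0,\infty)$, or over any subset containing a value $\lambda_0^*$ with $n^{-7/10}\lambda_0^*\to\infty$ and $n^{-11/10}\lambda_0^*\to0$. Then $P(\mathcal S_{\hat\lambda}=\mathcal S_T)\to1$.*

The condition $Ee^2>0$ is implicit in WX, whose proof divides by the limiting residual variance.

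## 4. AN EXAMPLE

Take $d=2$, $\beta_0=(1,0)^\top$, and $X=(1,W)^\top$. Let $W$, $Z$, and $e$ be independent, with $W$ uniform on $\{1,2\}$, $Z$ uniform on $[0,1]$, and $e\sim N(0,\sigma^2)$. With the Epanechnikov kernel, for instance, this model meets all the regularity conditions of WX.

**Proposition 1.** *Assume (H4) and (H5). Let $\lambda=(0,b_n)$, where $b_n$ is deterministic and $\liminf n^{-11/10}b_n<\infty$. If $\sigma$ is a sufficiently large constant, then for infinitely many $n$, with probability at least $1/2$,*
$$
\|\beta_1^{(m)}-\hat\beta_{ora}\|_\infty\ \ge\ \|\beta_2^{(m)}\|_n\ \ge\ n^{-2/5}\qquad\text{for all }m\ge0.
$$

Thus sparsity and the oracle property both fail. The choice $b_n=1$ satisfies the rate conditions printed in WX, so their Theorems 1 and 2 are false as printed. More generally, every deterministic sequence $b_n$ for which those theorems hold in all admissible models satisfies the second part of (4).

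## 5. CONCLUDING REMARKS

Our proof never establishes the rate $\|\hat\beta_\lambda-\beta_0\|_n=O_p(n^{-2/5})$, which is Lemma A.1 of WX and the starting point of their argument. In fact, boundary bias can make that rate fail. Take $d=1$, $X=1$, $Z$ uniform, $\beta_0(z)=z$, and $\lambda=0$. For small $h$, the kernel average $\bar\beta$ defined in (6) below satisfies
$$
\bar\beta(z)-z\ge h\int_\epsilon^\infty uK(u)\,du\qquad(0\le z\le\epsilon h).
$$
So $\|\bar\beta-\beta_0\|_n^2$ is at least of order $h^3\asymp n^{-3/5}$, whereas $\|\tilde\beta-\bar\beta\|_n^2=O_p(n^{-4/5})$ by Lemmas 1 and 2. Centering at $\bar\beta$ thus repairs the argument as well as shortening it.

The proof also bounds the error after finitely many steps. For the adaptive penalties with $\lambda_0=n$, the quantities in Section B.1 satisfy $\mu_a=O_p(n^{-1/2})$ and $\theta=O_p(n^{-3/10})$. By (11) and (12), two ridge steps already come within $O_p(n^{-1/2})$ of $(\hat\beta_{ora},0)$, uniformly on $[0,1]$. We have not treated growing dimension or a data-driven bandwidth.

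## APPENDIX A: TWO USEFUL LEMMAS

Both lemmas assume (H1)–(H5) and that $n$ is large. Constants do not depend on $n$, $m$, $z$, or $\lambda$, and $C$ may change from line to line. By (H4), $K$ vanishes outside some $[-A,A]$, and $K\ge\kappa>0$ on $\pm[u,v]$ for some $0\le u<v$. For small $h$ and every $z\in[0,1]$, at least one of the two intervals $z\pm h[u,v]$ lies in $[0,1]$.

**Lemma 1.** *There are constants $c,C>0$ such that, with probability tending to one, for all $z\in[0,1]$,*
$$
cI\preceq M(z)\preceq CI,\qquad |N(z)|\le C,\qquad c\le\hat f(z)\le C, \tag{5}
$$
*and at most $Cnh$ of the weights $K_h(Z_i-z)$ are nonzero.*

*Proof.* Divide $[0,1]$ into $J=\lceil 2/\{(v-u)h\}\rceil$ cells of equal length. Put $V_i=(1,X_i^\top,Y_i)^\top$, and for each cell $G$ let
$$
T_G=\frac Jn\sum_{i=1}^nV_iV_i^\top 1(Z_i\in G).
$$
Since the cells are disjoint,
$$
E\sum_G|T_G-ET_G|^2\le \frac{J^2}{n}E|V_1|^4=O(n^{-3/5}).
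$$
Hence $\max_G|T_G-ET_G|\to0$ in probability.

The matrix $ET_G$ is the average over $G$ of $f(z)E(V_1V_1^\top\mid Z_1=z)$. By (H1)–(H3) it is bounded, and its first diagonal entry and the eigenvalues of its $X$-block are bounded away from zero. With probability tending to one, the same is therefore true of all the $T_G$.

For each $z$, one of the intervals $z\pm h[u,v]$ contains a whole cell $G(z)$. The window $[z-Ah,z+Ah]$ meets at most $2AhJ+2=O(1)$ cells. Summing over those cells on the right, we have
$$
\frac{\kappa}{Jh}\,T_{G(z)}\ \preceq\ \frac1n\sum_{i=1}^nK_h(Z_i-z)V_iV_i^\top\ \preceq\ \frac{\sup K}{Jh}\sum_GT_G .
$$
Now $Jh\asymp1$, and $\hat f$, $M$, and $N$ are blocks of the middle matrix, so (5) follows. The last assertion holds because the first diagonal entry of $T_G$ is $J/n$ times the number of $Z_i$ in $G$. ∎

Define the kernel average of the true coefficient, and the score at that average, by
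$$
\bar\beta(z)=\frac{E\{K_h(Z-z)\beta_0(Z)\}}{EK_h(Z-z)},\qquad U=N-M\bar\beta. \tag{6}
$$
The denominator is at least $\kappa(v-u)\inf f>0$. As $\bar\beta(z)$ is an average of values of $\beta_0$ within distance $Ah$ of $z$,
$$
\bar\beta_b\equiv0,\qquad \|\bar\beta\|_\infty\le\|\beta_0\|_\infty,\qquad \|\bar\beta-\beta_0\|_\infty\le Ch. \tag{7}
$$

**Lemma 2.** $E\|U\|_n^2=O(n^{-4/5})$.

*Proof.* Write $U(z)=n^{-1}\sum_i\xi_i(z)$, where $\xi_i(z)=K_h(Z_i-z)X_i\{Y_i-X_i^\top\bar\beta(z)\}$. By (1),
$$
E\xi_i(z)=E\big[K_h(Z-z)\,\Omega(Z)\{\beta_0(Z)-\bar\beta(z)\}\big].
$$
By (6), $E[K_h(Z-z)\{\beta_0(Z)-\bar\beta(z)\}]=0$. We may therefore subtract the constant matrix $\Omega(z)$ from $\Omega(Z)$:
$$
E\xi_i(z)=E\big[K_h(Z-z)\{\Omega(Z)-\Omega(z)\}\{\beta_0(Z)-\bar\beta(z)\}\big].
$$
Both factors in braces are $O(h)$ where the kernel is nonzero. Hence $|E\xi_i(z)|\le Ch^2$ for every $z\in[0,1]$.

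Next, $|\xi_i(z)|\le K_h(Z_i-z)L_i$, where $L_i=|X_i|(|Y_i|+\|\beta_0\|_\infty|X_i|)$ and $EL_i^2<\infty$. This gives $E|\xi_t(Z_t)|^2\le C/h^2$. For $i\ne t$, integrating first over $Z_t$ gives $E|\xi_i(Z_t)|^2\le C/h$. Conditionally on $Z_t$, the terms $\xi_i(Z_t)$ with $i\neq t$ are independent, with means bounded by $Ch^2$. Thus
$$
E|U(Z_t)|^2\le C\{h^4+(nh)^{-1}+(nh)^{-2}\}=O(n^{-4/5}).
$$
Averaging over $t$ proves the lemma. ∎

## APPENDIX B: PROOFS OF THEOREMS

### B.1 Proof of Theorems 1 and 2

Put $\mu_a=n^{-3/2}a_n$, $\mu_b=n^{-3/2}b_n$, and $r=\|U\|_n+\mu_a$. By Lemma 2 and (4), $r=O_p(n^{-2/5})$ and $r/\mu_b\to0$ in probability. By (7) and the law of large numbers, we may decrease $c$ so that $\|\bar\beta_j\|_n\ge2c$ for all $j\le d_0$, with probability tending to one.

We work on the event where this and (5) hold, and where $r$ and $r/\mu_b$ are below the fixed thresholds needed in the following steps. Its probability tends to one, and the rest of the argument is deterministic.

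Let $R^{(m)}=N-M\beta^{(m)}$. The inverse in (3) has operator norm at most $1/c$, also after deletions. So $\|\beta^{(m)}\|_\infty\le C$ and $\|R^{(m)}\|_\infty\le C$ for all $m$. The $j$th row of (3) reads
$$
\mu_j\,\beta_j^{(m+1)}(z)=\|\beta_j^{(m)}\|_n\,R_j^{(m+1)}(z), \tag{8}
$$
and both sides vanish for a deleted predictor.

*Step 1: The iterates stay near $\bar\beta$.* Let $C_1=c^{-1}\max(1,\|\beta_0\|_\infty/c)$, and require $C_1r\le c$. We claim that, for all $m$,
$$
\|\beta^{(m)}-\bar\beta\|_n\le C_1r,\qquad\text{and hence}\qquad \|\beta_j^{(m)}\|_n\ge c\quad(j\le d_0). \tag{9}
$$
This holds for $m=0$ because $\tilde\beta-\bar\beta=M^{-1}U$. Suppose it holds for $m$. Then no relevant predictor is deleted, and the relevant weights in $D^{(m)}$ are at most $\mu_a/c$. On deleted coordinates, $\beta^{(m+1)}$ and $\bar\beta$ both vanish. On the others,
$$
\beta^{(m+1)}-\bar\beta=(M+D^{(m)})^{-1}(U-D^{(m)}\bar\beta).
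$$
Since $\bar\beta_b\equiv0$, the irrelevant weights do not enter $D^{(m)}\bar\beta$, so $|D^{(m)}\bar\beta|\le\mu_a\|\beta_0\|_\infty/c$. This gives (9) for $m+1$.

Because $R^{(m)}=U-M(\beta^{(m)}-\bar\beta)$, it follows that, for a constant $C_2\ge C_1$,
$$
\|R^{(m)}\|_n\le C_2r\qquad\text{for all }m. \tag{10}
$$

*Step 2: The irrelevant curves contract.* Let $\theta=C_2r/\mu_b$, and require $\theta\le1/2$. Fix $j>d_0$. Taking the norm $\|\cdot\|_n$ in (8) and using (10), we get
$$
\|\beta_j^{(m+1)}\|_n\le\theta\,\|\beta_j^{(m)}\|_n .
$$
By (9), $\|\beta_j^{(0)}\|_n\le C_2r$, so $\|\beta_j^{(m)}\|_n\le C_2r\theta^m$. Taking the supremum norm in (8) now gives $\|\beta_j^{(m+1)}\|_\infty\le C\|\beta_j^{(m)}\|_n/\mu_b\le C\theta^{m+1}$. Thus
$$
\|\beta_b^{(m)}\|_\infty\le C\theta^m\qquad(m\ge1). \tag{11}
$$

*Step 3: The relevant curves approach the oracle.* By (8) and (9), $\|R_a^{(m)}\|_\infty\le C\mu_a$ for $m\ge1$. Since $M_{aa}\hat\beta_{ora}=N_a$,
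$$
M_{aa}(\beta_a^{(m)}-\hat\beta_{ora})=-R_a^{(m)}-M_{ab}\beta_b^{(m)}.
$$
Hence
$$
\|\beta_a^{(m)}-\hat\beta_{ora}\|_\infty\le C(\mu_a+\theta^m)\qquad(m\ge1). \tag{12}
$$
Letting $m\to\infty$ in (9), (11), and (12) proves both theorems, once the limit is known to exist.

*Step 4: The limit exists.* Let $\delta_m=\|\beta_a^{(m+1)}-\beta_a^{(m)}\|_\infty$. Subtracting the relevant rows of two consecutive updates gives, for $m\ge1$,
$$
(M_{aa}+D_{aa}^{(m)})(\beta_a^{(m+1)}-\beta_a^{(m)})=(D_{aa}^{(m-1)}-D_{aa}^{(m)})\beta_a^{(m)}-M_{ab}(\beta_b^{(m+1)}-\beta_b^{(m)}).
$$
By (9), the entries of $D_{aa}^{(m-1)}-D_{aa}^{(m)}$ are at most $\mu_a\delta_{m-1}/c^2$ in absolute value. Together with (11), this yields $\delta_m\le C\mu_a\delta_{m-1}+C2^{-m}$. Requiring $C\mu_a\le1/2$, we obtain $\sum_m\delta_m<\infty$. So the iterates converge uniformly. ∎

*Proof of Remark 3.* Let $R=N-M\hat\beta_\lambda$. Passing to the limit in (8) and (10) gives
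$$
R_j=\mu_j\hat\beta_{\lambda,j}/\|\hat\beta_{\lambda,j}\|_n\quad(j\le d_0),\qquad \hat\beta_{\lambda,j}=0\ \text{ and }\ \|R_j\|_n\le\mu_j\quad(j>d_0).
$$
In the inner product associated with $\|\cdot\|_n$, the gradient of RSS at $\hat\beta_\lambda$ is $-2R$. The display therefore says that zero is a subgradient of $Q_{2\lambda}$ at $\hat\beta_\lambda$. By (5), $Q_{2\lambda}$ is strictly convex in the values at the design points. ∎

### B.2 Proof of Theorem 3

As in Wang, Li, and Tsai (2007) and WX, we compare every candidate with one reference fit. All inequalities below hold simultaneously with probability tending to one.

Let $F=\mathrm{RSS}(\tilde\beta)$. Completing the square and using (5), we have, for every curve $\beta$,
$$
c\|\beta-\tilde\beta\|_n^2\le\mathrm{RSS}(\beta)-F\le C\|\beta-\tilde\beta\|_n^2. \tag{13}
$$
Also, $\|\tilde\beta-\bar\beta\|_n\le\|U\|_n/c=O_p(n^{-2/5})$. Hence $\|\tilde\beta_j\|_n\ge c$ for $j\le d_0$, and $\|\tilde\beta_j\|_n=O_p(n^{-2/5})$ for $j>d_0$. It also follows that $F=\mathrm{RSS}(\bar\beta)+o_p(1)$.

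When $K_h(Z_i-Z_t)\ne0$, (7) shows that $\{Y_i-X_i^\top\bar\beta(Z_t)\}^2$ lies between $e_i^2/2-Ch^2|X_i|^2$ and $2e_i^2+Ch^2|X_i|^2$. Summing first over $t$ in $\mathrm{RSS}(\bar\beta)$ produces the weights $\hat f(Z_i)\in[c,C]$. By the law of large numbers and $Ee^2>0$, $F$ lies between two positive constants.

Let $\lambda^*$ be the penalty vector given by $\lambda_0^*$; take $\lambda_0^*=n$ if the search is over $[0,\infty)$. The bounds on $\|\tilde\beta_j\|_n$ show that $\lambda^*$ satisfies (4). By Theorem 1, (9), and (13), $\mathcal S_{\lambda^*}=\mathcal S_T$ and $\mathrm{RSS}(\hat\beta_{\lambda^*})-F=O_p(n^{-4/5})$. Therefore
$$
\mathrm{BIC}_{\lambda^*}=\log F+d_0\tau_n+o_p(\tau_n). \tag{14}
$$

*Case 1—Underfitted model.* If $\mathcal S_\lambda$ omits some $j\le d_0$, then (13) gives $\mathrm{RSS}(\hat\beta_\lambda)\ge F+c^3$. So $\mathrm{BIC}_\lambda-\log F$ exceeds a positive constant.

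*Case 2—Overfitted model.* If $\mathcal S_\lambda\supsetneq\mathcal S_T$, then $\mathrm{BIC}_\lambda\ge\log F+(d_0+1)\tau_n$.

Neither bound depends on $\lambda$. Since $\tau_n\to0$, both exceed (14) with probability tending to one. ∎

## APPENDIX C: PROOF OF PROPOSITION 1

Condition on a design $\{(X_i,Z_i)\}$ for which the bounds of Lemma 1 on $M$ and on the number of nonzero weights hold. Such designs have probability tending to one, and these bounds do not involve $\sigma$. Choose $L\ge1$ and a subsequence of $n$ along which $\mu_2/c\le Ln^{-2/5}$. Put $x_m=\|\beta_2^{(m)}\|_n$.

For each $t$, we have $\tilde\beta_2(Z_t)=\sum_iw_ie_i$, where the $w_i$ depend only on the design and satisfy $\sum_iw_iW_i=1$. At most $Cnh$ of them are nonzero, so the Cauchy–Schwarz inequality gives $\sum_iw_i^2\ge1/(4Cnh)$. Thus $\tilde\beta_2(Z_t)$ is normal with standard deviation at least a constant times $\sigma n^{-2/5}$, and
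$$
P\{|\tilde\beta_2(Z_t)|\le4Ln^{-2/5}\}\le CL/\sigma .
$$
If $x_0<2Ln^{-2/5}$, this event occurs for at least three quarters of the indices $t$. By Markov's inequality, that has probability at most $4CL/(3\sigma)$, which is below $1/4$ for large $\sigma$. So for large $n$ in the subsequence, with unconditional probability at least $1/2$,
$$
x_0/2\ge Ln^{-2/5}\ge\mu_2/c .
$$

On this event, suppose that $x_m\ge x_0/2$. The identity $M(\tilde\beta-\beta^{(m+1)})=D^{(m)}\beta^{(m+1)}$ gives
$$
x_0-x_{m+1}\le\frac{\mu_2\,x_{m+1}}{c\,x_m}\le x_{m+1}.
$$
By induction, $x_m\ge x_0/2\ge n^{-2/5}$ for all $m$.

Finally, the first predictor is unpenalized, so $\beta_1^{(m)}-\hat\beta_{ora}=-(M_{12}/M_{11})\beta_2^{(m)}$. Since $W\ge1$, we have $M_{12}\ge M_{11}$, and the remaining inequality follows. ∎
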